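# Limits of Exact LMI Feasibility Tests for Multiple Quadratic Control Barrier Functions in Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system with unrestricted inputs, Mousavi, Cohen, Mestres, and Ames characterized the feasibility of one exterior ellipsoidal control barrier function (CBF) by a linear matrix inequality (LMI). We study how far this extends to several obstacles with a common linear CBF gain. An exact LMI test here means one that is jointly affine in the drift matrix and the auxiliary variables, as theirs is. We construct two disjoint ellipsoids in $\mathbb R^{11}$, with a single input, for which no such test of any size exists. In contrast, any number of disjoint ellipsoids with a common shape admit an exact test of polynomial size. For overlapping balls and one input, six obstacles can rule out an exact test, and feasibility is coNP-hard when the dimension and the number of obstacles vary.

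## I. Introduction

A safety filter for obstacle avoidance imposes one CBF inequality per obstacle. Each inequality may be feasible by itself while the collection is not, even if the input is unrestricted. For a linear system and one ellipsoidal obstacle, [1, Prop. 8] decides feasibility over the whole safe set by an LMI. That LMI is affine in the drift matrix, so it can also serve as a lossless constraint when plant parameters are designed. As noted in [1, Rem. 4], applying it to each obstacle does not certify joint feasibility. We ask whether some larger LMI does.

Compatibility of several CBFs has been checked by sampling [2] and by sum-of-squares programming [3], [4]. Verification is NP-hard for general polynomial barriers [3], and checking control invariance of a polytope in discrete time is coNP-complete [5]. These lower bounds do not cover two ellipsoids, for which feasibility is decidable in polynomial time (Remark 3). Topological obstructions to LMI descriptions of sets of controller gains appear in [6]. The set studied here is already convex.

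Scheiderer [7] proved that convex semialgebraic sets need not have LMI descriptions, even with auxiliary variables. Further examples are the separable quantum states [8] and the copositive cone [9]. We use Scheiderer's obstruction in the elementary form due to Fawzi [8]. The main work is to produce it from only two quadratic barriers whose boundaries never meet. Our positive result uses the exact relaxations of trust-region problems in [10], [11].

Throughout, inputs are unrestricted, the barriers share one linear gain, and LMI tests are jointly affine in the drift matrix and their auxiliary variables. Our results are as follows.

- For disjoint ellipsoids with a common shape, joint feasibility is equivalent to pairwise feasibility. We obtain an exact LMI test of polynomial size and a semidefinite program for the infimal common gain.
- For two explicit disjoint ellipsoids of different shapes in $\mathbb R^{11}$ and one input, no exact LMI test exists. This is the main result, and it uses no complexity assumption.
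- For six explicit overlapping balls in $\mathbb R^7$ and one input, no exact LMI test exists either. In variable dimension, the same construction makes feasibility coNP-hard.

Thus neither the common shape nor disjointness can be dropped from the positive result.

## II. Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|v|_S^2=v^\top Sv$. The vectors $e_i$ form the standard basis, $\mathbf 1$ is the all-ones vector, and $\Delta_p=\{\lambda\in\mathbb R^p:\lambda\ge0,\ \mathbf 1^\top\lambda=1\}$.

Let $\dot x=Ax+Bu$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The obstacles are the closed ellipsoids $\{h_i\le0\}$, where
$$h_i(x)=(x-c_i)^\top P_i(x-c_i)-\rho_i,\qquad P_i\succ0,\quad \rho_i>0,\quad i=1,\dots,p.$$
The safe set is $\mathcal C=\{x:h_i(x)\ge0\text{ for all }i\}$. For a gain $\alpha>0$, the CBF constraints are
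$$\ell_i(x)^\top u+\beta_i(x)\ge0,\qquad i=1,\dots,p,\tag{1}$$
with
$$\ell_i(x)=2B^\top P_i(x-c_i),\qquad \beta_i(x)=2(x-c_i)^\top P_iAx+\alpha h_i(x).$$

Fix $B$ and the obstacles. Let $\mathcal A_\alpha$ be the set of matrices $A$ for which (1) has a solution $u$ at every $x\in\mathcal C$. An *exact LMI test* is a symmetric matrix $L(A,\eta)$, jointly affine in $A$ and a vector $\eta$, such that
$$\mathcal A_\alpha=\{A:L(A,\eta)\succeq0\text{ for some }\eta\}.\tag{2}$$
The size of $L$, its real coefficients, and the dimension of $\eta$ may depend arbitrarily on $B$, $\alpha$, and the obstacles. In the language of [7], condition (2) says that $\mathcal A_\alpha$ is a spectrahedral shadow.

**Problem 1.** Determine whether the exact LMI test of [1] for $p=1$ extends to $p\ge2$, and under which assumptions on the obstacles.

Disjoint obstacles can already interact through the filter.

**Example 1.** Take $\dot x_1=x_1+x_2/2$, $\dot x_2=u$, and unit discs centered at $(0,\pm2)$. Each constraint alone is feasible for every gain, because $x_1(x_1\pm1)\ge0$ when $|x_1|\ge1$. At the safe state $(-1/4,1)$, the constraints read
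$$-2u-\tfrac18+\tfrac1{16}\alpha\ge0,\qquad 6u-\tfrac18+\tfrac{129}{16}\alpha\ge0.$$
They conflict when $\alpha<2/33$.

To eliminate the input, define
$$\Omega=\Big\{(x,\lambda)\in\mathcal C\times\Delta_p:\sum_i\lambda_i\ell_i(x)=0\Big\},\qquad \Phi_A(x,\lambda)=\sum_i\lambda_i\beta_i(x).$$

**Lemma 1.** *$A\in\mathcal A_\alpha$ if and only if $\Phi_A\ge0$ on $\Omega$.*

*Proof.* This is Farkas' lemma for (1) at each $x\in\mathcal C$. ∎

The set $\Omega$ does not depend on $(A,\alpha)$, and $\Phi_A$ is linear in $(A,\alpha)$. Hence $\mathcal A_\alpha$ is closed and convex, and $\mathcal A_\alpha=\alpha\mathcal A_1$.

## III. Disjoint Obstacles with a Common Shape

Suppose all $P_i$ are equal, with arbitrary centers and sizes. After a linear change of coordinates, $P_i=I$. Let the columns of $N\in\mathbb R^{n\times k}$ be an orthonormal basis of $\ker B^\top$. If $k=0$, an input achieving $\dot x=0$ satisfies (1) on $\mathcal C$, so assume $k\ge1$.

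By [1, Prop. 8], constraint $i$ alone is feasible on $\{h_i\ge0\}$ exactly when some $\eta_i\ge0$ satisfies
$$\begin{bmatrix}N^\top(A+A^\top)N-\eta_iI&N^\top Ac_i\\ c_i^\top A^\top N&\eta_i\rho_i\end{bmatrix}\succeq0.\tag{3}$$
The interaction of two obstacles will be tested on a zone of a sphere.

**Lemma 2.** *Let $t=t(v)$ be a nonzero linear function on $\mathbb R^d$, $d\ge2$, and let $\rho>0$. A quadratic polynomial $\varphi$ is nonnegative on $Z=\{v:|v|^2=\rho,\ 0\le t\le1\}$ if and only if*
$$\varphi(v)-\mu(|v|^2-\rho)-\sigma t(1-t)-t(a+b^\top v)-(1-t)(a'+b'^\top v)\ge0\quad\text{for all }v\tag{4}$$
*holds for some $\mu\in\mathbb R$, $\sigma\ge0$, and $(a,b),(a',b')$ with $a\ge\sqrt\rho\,|b|$ and $a'\ge\sqrt\rho\,|b'|$.*

*Proof.* Each subtracted term is nonnegative on $Z$, which gives sufficiency.

For necessity, we use the following result of [10], [11]. The convex hull of $\{(v,vv^\top):|v|^2\le\rho,\ 0\le t\le1\}$ consists of the pairs $(v,X)$ satisfying $X\succeq vv^\top$, $\operatorname{tr}X\le\rho$, and the inequalities obtained from
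$$t(1-t)\ge0,\qquad |tv|\le\sqrt\rho\,t,\qquad |(1-t)v|\le\sqrt\rho\,(1-t)$$
by replacing $vv^\top$ with $X$.

The face $\operatorname{tr}X=\rho$ is the convex hull of the lifted points of $Z$, so the linearization of $\varphi$ is nonnegative on it. Averaging $(v,vv^\top)$ over $Z$ with respect to surface measure gives a point of this face at which all remaining inequalities are strict. Conic duality therefore holds with attainment, and its multipliers give (4). ∎

Condition (4) is an LMI of order $d+1$ with two second-order cone constraints and one sign constraint.

For an ordered pair $(i,j)$ with $B^\top(c_j-c_i)\ne0$, put $v=t(c_j-c_i)+N\xi$ and
$$\varphi_{ij}(t,\xi)=2\xi^\top N^\top A(c_i+v)+\alpha\big(|\xi|^2+t(1-t)|c_j-c_i|^2-(1-t)\rho_i-t\rho_j\big).$$
The map $(t,\xi)\mapsto v$ is injective. Thus $t$ is linear and $\varphi_{ij}$ is quadratic on its $(k+1)$-dimensional range, where Lemma 2 applies.

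**Theorem 3 (Exact test for a common shape).** *Suppose $P_i=I$ for all $i$, $k\ge1$, and the $p\ge2$ obstacles are pairwise disjoint. For each common gain $\alpha>0$, the following are equivalent.*

*(i) $A\in\mathcal A_\alpha$.*

*(ii) For all $i\ne j$, constraints $i$ and $j$ are jointly feasible on $\{h_i\ge0,\ h_j\ge0\}$.*

*(iii) Condition (3) is solvable for every $i$, and condition (4), with $\varphi=\varphi_{ij}$ and $\rho=\rho_i$, is solvable for every ordered pair with $B^\top(c_j-c_i)\ne0$.*

*Proof.* It suffices to prove that (i) and (iii) are equivalent, since that equivalence can then be applied to each pair.

Write $c(\lambda)=\sum_i\lambda_ic_i$. The equation defining $\Omega$ says that $x=c(\lambda)+N\xi$ for some $\xi$. At such a point,
$$\Phi_A=2\xi^\top N^\top A\big(c(\lambda)+N\xi\big)+\alpha\Big(|\xi|^2-|c(\lambda)|^2+\sum_i\lambda_i(|c_i|^2-\rho_i)\Big).\tag{5}$$
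For fixed $\xi$, this is concave in $\lambda$. At $\lambda=(1-t)e_i+te_j$ it equals $\varphi_{ij}(t,\xi)$.

Assume (i). By disjointness, each sphere $\{h_i=0\}$ lies in $\mathcal C$. Lemmas 1 and 2 then give (4). Next consider the quadratic $\beta_i$ on $c_i+\operatorname{im}N$, where $\ell_i=0$. It is nonnegative outside the open obstacles, so its negative set is bounded and its Hessian is positive semidefinite. Its negative set is therefore convex and contains $c_i$. By connectedness, this set lies inside open obstacle $i$. Constraint $i$ alone is thus feasible on $\{h_i\ge0\}$, which gives (3).

Assume (iii). Fix $\xi$, write $x(\lambda)=c(\lambda)+N\xi$, and suppose the compact set $D=\{\lambda\in\Delta_p:x(\lambda)\in\mathcal C\}$ is nonempty. By concavity, (5) attains its minimum over $D$ at an extreme point $\lambda^*\in D$ of $\operatorname{conv}D$.

Suppose $\lambda^*$ has at least three positive entries. The vectors $\delta$ supported on these entries with $\mathbf 1^\top\delta=0$ form a space of dimension at least two. At most one sphere passes through $x(\lambda^*)$. We can therefore choose $\delta\neq0$ with $c(\delta)$ orthogonal to the normal of that sphere, if there is one. Then $\lambda^*\pm\varepsilon\delta\in D$ for small $\varepsilon$, contradicting extremality.

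Hence $\lambda^*=(1-t^*)e_i+t^*e_j$ for some $i\ne j$. If $B^\top(c_j-c_i)=0$, then $\ell_i=\ell_j=0$ at $x(\lambda^*)$, and (3) gives $\beta_i,\beta_j\ge0$ there.

Otherwise, consider the segment $x_t=(1-t)c_i+tc_j+N\xi$. If $h_i(x_{t_0})=0$ for some $t_0\in[0,t^*]$, then (4) gives $\varphi_{ij}(t_0,\xi)\ge0$. If there is no such point, then $h_i(x_0)>0$, and (3) gives the same inequality with $t_0=0$. Exchanging $i$ and $j$ yields $t_1\in[t^*,1]$ with $\varphi_{ij}(t_1,\xi)\ge0$. Concavity implies $\varphi_{ij}(t^*,\xi)\ge0$, and Lemma 1 gives (i). ∎

The tangent-direction step is in the spirit of the treatment of ellipsoidal hollows in [12].

**Remark 1.** Condition (iii) consists of $O(p^2)$ LMIs of order $O(n)$, jointly affine in $A$, $\alpha$, and the multipliers. Increasing $\alpha$ relaxes (1) on $\mathcal C$. The feasible common gains therefore form a half-line, possibly empty, whose infimum is the value of one semidefinite program.

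## IV. Two Disjoint Obstacles with Different Shapes

We now show that no exact test need exist once the shapes differ. An LMI test would write every feasible $\Phi_A$ as a sum of squares from one finite-dimensional space. We first identify a family of functions for which this is impossible. We then recover that family as limits of feasible functions $\Phi_A$ on a thin band of one obstacle's boundary.

### A. Sums of Squares from a Fixed Space

For a vector space $V$ of real functions, let $\Sigma(V)$ be the cone of sums of squares of its elements. No regularity is assumed. The first lemma is a form of the factorization theorem of [13].

**Lemma 4.** *If (2) holds, there is a finite-dimensional space $V$ of functions on $\Omega$ such that $\Phi_A\in\Sigma(V)$ for all $A\in\mathcal A_\alpha$.*

*Proof.* Restrict $(A,\eta)$ to the affine hull of $\{L\succeq0\}$ and remove the common kernel of $L$ there. The LMI is then strictly feasible. For each $\zeta\in\Omega$, the affine function $(A,\eta)\mapsto\Phi_A(\zeta)$ is nonnegative on $\{L\succeq0\}$. Semidefinite duality gives $c(\zeta)\ge0$ and $X(\zeta)\succeq0$ such that, on this set,
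$$\Phi_A(\zeta)=c(\zeta)+\operatorname{tr}\big(L(A,\eta)X(\zeta)\big)=c(\zeta)+\big\|L(A,\eta)^{1/2}X(\zeta)^{1/2}\big\|_F^2.$$
Let $V$ be spanned by $\sqrt c$ and the entries of $X^{1/2}$. ∎

The next lemma lets us pass to limits. It is an analogue of the lower semicontinuity of positive semidefinite rank [14].

**Lemma 5.** *Let $V_1,V_2,\dots$ be spaces of functions on a set $K$, each of dimension at most $q$. There is a space $V$ of dimension at most $q$ with the following property. If a bounded function $G$ is the uniform limit of functions $G_j$, with $G_j\in\Sigma(V_j)$ for all large $j$, then $G\in\Sigma(V)$.*

*Proof.* Every term in a bounded sum of squares is bounded, so we may replace $V_j$ by its subspace of bounded functions. Take a basis of $V_j$. Choose as many points $\zeta_a\in K$ so that the absolute determinant of the evaluation matrix is at least half its supremum. By Cramer's rule, the basis of $V_j$ determined by $f_a(\zeta_b)=\delta_{ab}$ satisfies $|f_a|\le2$ on $K$. Collect it in a vector $f^{(j)}$.

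We can write $G_j=f^{(j)\top}X_jf^{(j)}$ with $X_j\succeq0$. The diagonal entries of $X_j$ are values of $G_j$, so the $X_j$ are bounded. Pad the vectors and matrices with zeros to size $q$. Along a fixed nonprincipal ultrafilter, $f^{(j)}$ converges pointwise to a vector $f$ that does not depend on $G$, and $X_j$ converges to some $X\succeq0$. Then $G=f^\top Xf$, so the entries of $f$ span the required space. ∎

Let $\mathbb S$ be the unit sphere in $\mathbb R^3$ and set $K=[0,1]\times\mathbb S$. Let $\mathcal G$ be the family of functions
$$G(s,v)=v^\top(D_0+sD_1+s^2D_2)v+b^\top v,\qquad D_l=D_l^\top,\tag{6}$$
that are nonnegative on $[0,\infty)\times\mathbb S$. The following proof adapts the local argument of [7], [8].

**Lemma 6.** *There is no finite-dimensional space $V$ of functions on $K$ such that $G|_K\in\Sigma(V)$ for all $G\in\mathcal G$.*

*Proof.* Suppose each $G$ equals $f^\top X_Gf$ on $K$, with a fixed vector of functions $f$ and $X_G\succeq0$.

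We first make $V$ semialgebraic. The pairs $(G,X_G)$ lie in a finite-dimensional space, so finitely many of them span all the others. For $\zeta\in K$, consider the matrices $W\succeq0$ with $\operatorname{tr}(X_GW)=G(\zeta)$ for these finitely many pairs. This closed convex set contains $f(\zeta)f(\zeta)^\top$. Its element $W(\zeta)$ of least Frobenius norm depends semialgebraically on $\zeta$. By linearity, $G=\|X_G^{1/2}W^{1/2}\|_F^2$ for every $G\in\mathcal G$. Replace $V$ by the span of the entries of $W^{1/2}$.

Semialgebraic functions are analytic on a dense open set [15]. Thus all elements of $V$ are analytic near some $(s_0,v^0)\in(0,1)\times\mathbb S$. Since $\mathcal G$ is invariant under rotations, assume $v^0=e_3$. Use $v_1$, $v_2$, and $\sigma=s-s_0$ as local coordinates.

Consider the Choi–Lam polynomial [16]
$$F(a,b,c)=a^4+b^2c^2+b^2+c^2-4abc.$$
It is nonnegative by the arithmetic–geometric mean inequality. It is not a sum of squares of polynomials: half its Newton polytope contains only the monomials $a^2,bc,b,c$, and no product of two of these is $abc$. Define
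$$G_j=j^4(2-2v_3)^2+j^6v_2^2\sigma^2+j^4v_2^2+j^2\sigma^2-4j^4v_1v_2\sigma.$$
Using $1=|v|^2$, this has the form (6) on $\mathbb S$. Also $2-2v_3=|v-e_3|^2\ge v_1^2$, so $G_j\ge F(jv_1,j^2v_2,j\sigma)\ge0$. Hence $G_j\in\mathcal G$. Under the substitution
$$(v_1,v_2,\sigma)=(a/j,\ b/j^2,\ c/j),\tag{7}$$
the functions $G_j$ converge pointwise to $F$.

Give $(v_1,v_2,\sigma)$ the weights $(1,2,1)$. Gaussian elimination on Taylor coefficients gives a basis $f_1,\dots,f_q$ of the germs of $V$ whose lowest weighted-homogeneous parts $p_1,\dots,p_q$ are linearly independent. Let $o_a$ be the weighted degree of $p_a$. Under (7), the vector $f^{(j)}=(j^{o_a}f_a)_a$ converges pointwise to $\mathbf p=(p_a)_a$.

Write $G_j=f^{(j)\top}X_jf^{(j)}$ with $X_j\succeq0$. Choose $q$ points at which the values of $\mathbf p$ are linearly independent, and let $M_j$ have the corresponding values of $f^{(j)}$ as columns. Then $M_j$ tends to an invertible matrix, while $M_j^\top X_jM_j\succeq0$ has bounded diagonal. Hence $X_j$ is bounded. A convergent subsequence gives $F=\mathbf p^\top X\mathbf p$ with $X\succeq0$, a contradiction. ∎

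### B. The Obstacles and a Family of Drift Matrices

Write $x=(y,z,w,\omega,x_{11})\in\mathbb R^{11}$, with $y,z,w\in\mathbb R^3$, and put $t=x_{11}+\frac12$. Set
$$\rho=\tfrac1{400},\qquad \nu=\tfrac23\rho,\qquad B=e_{11},$$
and define
$$\begin{aligned}h_1&=|y|^2+\rho|z|^2+2|w|^2+\nu\omega^2+t^2-\rho,\\ h_2&=|y|^2+(1+\rho)|z|^2+|w|^2+(1+\nu)\omega^2+(1-t)^2-\big(\tfrac14+8\rho\big).\end{aligned}\tag{8}$$
The obstacles are disjoint, since $t\le0.05$ on the first and $t>0.48$ on the second.

The input coefficients are $2t$ and $2(t-1)$. Hence $\Omega$ consists of the safe states with $0\le t\le1$, paired with $\lambda=(1-t,t)$. We omit $\lambda$ from now on and take $\alpha=1$.

Let $g_i(t,y)$ be $h_i$ evaluated at $(z,w,\omega)=0$, and let
$$Y=\{(t,y)\in[0,1]\times\mathbb R^3:g_1\ge0,\ g_2\ge0\}.$$
Define the cubic
$$\begin{aligned}d(t)&=(1-t)g_1(t,0)+tg_2(t,0)-3(t+\nu)\big(t-\tfrac12\big)^2\\&=-\tfrac32\rho-5\rho t+(2-2\rho)t^2-3t^3.\end{aligned}$$
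Call a function *admissible* if it is positive on $Y$ and has the form
$$\Psi(t,y)=y^\top\Big(S_0-\frac{S_1}{t+\rho}-(2-t)S_2\Big)y+(1-2t)b^\top y+d(t),\tag{9}$$
with $S_0$ symmetric, $S_1,S_2\succ0$, and $b\in\mathbb R^3$.

The next lemma realizes every admissible function by a feasible drift. It does so at the states
$$x_\kappa(t,y)=\Big(y,\ \frac{y}{\kappa(t+\rho)},\ \frac y\kappa,\ \frac{t-1/2}{\kappa},\ t-\frac12\Big),\qquad\kappa>0,$$
which do not depend on $\Psi$. Since $h_i\ge g_i$, the map $x_\kappa$ sends $Y$ into $\Omega$.

**Lemma 7.** *If $\Psi$ is admissible, then for all sufficiently large $\kappa$ there is $A_\kappa\in\mathcal A_1$ with $\Phi_{A_\kappa}\circ x_\kappa=\Psi$ on $Y$.*

*Proof.* Let $A_\kappa$ be the drift matrix of
$$\begin{aligned}2\dot y&=(S_0-I)y-2\kappa S_1z-2x_{11}b,& 2\dot z&=(\kappa^2S_1-I)z,\\ 2\dot w&=(\kappa^2S_2-I)w-2\kappa S_2y,& 2\dot\omega&=(3\kappa^2-1)\omega-6\kappa x_{11},\end{aligned}$$
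with $\dot x_{11}=u$. On $\Omega$,
$$\begin{aligned}\Phi_{A_\kappa}={}&y^\top(2\dot y+y)+(t+\rho)z^\top(2\dot z+z)+(2-t)w^\top(2\dot w+w)\\&+(t+\nu)\omega(2\dot\omega+\omega)+(1-t)g_1(t,0)+tg_2(t,0).\end{aligned}$$
Completing squares gives
$$\Phi_{A_\kappa}=\Psi+(t+\rho)\Big|\kappa z-\frac y{t+\rho}\Big|_{S_1}^2+(2-t)|\kappa w-y|_{S_2}^2+3(t+\nu)(\kappa\omega-x_{11})^2.\tag{10}$$
The three squares vanish at $x_\kappa(t,y)$, which proves the stated identity.

For feasibility, only states with $(t,y)$ in $R=\{(t,y):0\le t\le1,\ \Psi\le0\}$ need checking. The set $R$ is closed and disjoint from $Y$, hence bounded and compact. Thus $\min\{g_1,g_2\}\le-\gamma$ on $R$ for some $\gamma>0$.

Since $h_i-g_i\le2|(z,w,\omega)|^2$, every safe state over $R$ satisfies $|(z,w,\omega)|^2\ge\gamma/2$. On these states, the sum of the three squares in (10) tends to infinity uniformly as $\kappa\to\infty$, while $\Psi$ is bounded. Therefore $\Phi_{A_\kappa}\ge0$ on $\Omega$ for large $\kappa$. ∎

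We next need a function of the form (9) that is nonnegative on $Y$ and vanishes to third order in $t$ along the sphere $g_1=0$. Put
$$\theta=\tfrac12-2\rho,\qquad \tau(t)=\tfrac32+5t-\frac{\theta t^2}{t+\rho},\qquad \Psi_0=\tau(t)|y|^2+d(t).$$
By the identity
$$\frac{t^2}{t+\rho}=t-\rho+\frac{\rho^2}{t+\rho},\tag{11}$$
the function $\Psi_0$ has the form (9) with $S_1=\theta\rho^2I\succ0$, $S_2=(5-\theta)I\succ0$, and $b=0$. Direct expansion gives
$$\Psi_0=\tau(t)g_1+t^3\Big(\theta\,\frac{1+t}{t+\rho}-8\Big).\tag{12}$$

**Lemma 8.** *There is $c_0>0$ such that $\Psi_0\ge c_0(g_1+t^3)$ on $Y$.*

*Proof.* Note that $\tau(t)\ge\frac32+4t$ on $[0,1]$.

For $t\le1/20$, we have $(1+t)/(t+\rho)\ge20$. Since $20\theta-8=1.9$, equation (12) gives $\Psi_0\ge g_1+t^3$.

On $[1/20,3/5]$, the function
$$\frac{d(t)}{t^2}=2-2\rho-3t-\frac{5\rho}t-\frac{3\rho}{2t^2}$$
is concave, with endpoint values $0.095$ and $0.16375$. Hence $\Psi_0\ge d>0$ there.

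For $t\in[3/5,1]$, the constraint $g_2\ge0$ gives
$$|y|^2\ge8\rho+\big(t-\tfrac12\big)\big(\tfrac32-t\big)\ge8\rho+\tfrac14(2t-1).$$
Thus $\tau|y|^2\ge12\rho+t(2t-1)$. Also $d\ge t^2(2-3t)-\frac{17}2\rho$. Adding these bounds gives
$$\Psi_0\ge t(1-t)(3t-1)+\tfrac72\rho>0.$$

The ratio $\Psi_0/(g_1+t^3)$ is therefore continuous and positive on $Y\cap\{t\ge1/20\}$. Its lower limit as $|y|\to\infty$ is at least $3/2$, uniformly in $t$. It is thus bounded away from zero. ∎

### C. Nonexistence of an Exact Test

On a band of the sphere with $t$ of order $j^{-2}$, the function $j^5\Psi_0$ tends to zero. Elsewhere it dominates perturbations with coefficients of order $j^4$. This lets us place any member of $\mathcal G$ on the band without losing feasibility.

**Theorem 9 (No exact test for two disjoint ellipsoids).** *For the two obstacles (8) in $\mathbb R^{11}$, the single unrestricted input with $B=e_{11}$, and any common gain $\alpha>0$, the set $\mathcal A_\alpha$ has no representation (2).*

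*Proof.* Since $\mathcal A_\alpha=\alpha\mathcal A_1$, take $\alpha=1$, and suppose (2) holds. Let $V$ be the space from Lemma 4. Compose its elements with $x_\kappa$, for $\kappa=1,2,\dots$, and restrict them to the compact set $Y_0=Y\cap\{g_1=0\}$. Lemmas 5 and 7 give a finite-dimensional space $V'$ such that
$$\Psi|_{Y_0}\in\Sigma(V')\quad\text{for every admissible }\Psi.\tag{13}$$

Fix $G\in\mathcal G$ and, renaming its coefficients, write
$$\widehat G(s,y):=G(s,y/\sqrt\rho)=y^\top(D_0+sD_1+s^2D_2)y+b^\top y.$$
This function is nonnegative when $s\ge0$ and $|y|^2=\rho$. Define
$$\begin{aligned}H_j(t,y)&=y^\top\Big(D_0+j^2tD_1+\frac{j^4\rho t^2}{t+\rho}D_2+\frac Ij\Big)y+(1-2t)b^\top y\\&=\widehat G(j^2t,y)+\frac{|y|^2}j-\frac{j^4t^3}{t+\rho}\,y^\top D_2y-2t\,b^\top y,\end{aligned}\tag{14}$$
and $\Psi_j=\Psi_0+j^{-5}H_j$. By (11), $\Psi_j$ has the form (9). Its matrices $S_1,S_2$ differ from those of $\Psi_0$ by $O(1/j)$, so they are positive definite for large $j$.

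We show that $\Psi_j>0$ on $Y$ for large $j$. Below, $C$ denotes constants depending only on $G$. Compare $y$ with its radial projection onto $\{|y|^2=\rho\}$, or with any point of that sphere if $y=0$. For $s\ge0$ and $(t,y)\in Y$, this gives
$$\widehat G(s,y)\ge-C(1+s^2)\big||y|^2-\rho\big|\ge-C(1+s^2)(g_1+t^2).$$
On $Y$ we also have $\rho-t^2\le|y|^2\le1+g_1$ and $|y|\le1+g_1$. Substituting into (14) and using $0\le t\le1$ yields
$$H_j\ge\frac\rho j-Cj^4(g_1+t^3)-Ct.$$
Once $c_0j\ge C+1$, Lemma 8 implies
$$j^5\Psi_j\ge\frac\rho j+j^4t^3-Ct\ge\frac\rho j-\frac{C^{3/2}}{j^2}.$$
The last step holds because $j^4t^3<Ct$ forces $t<\sqrt C/j^2$. Hence $\Psi_j$ is admissible for all large $j$.

For $j\ge5$, define $\pi_j:K\to Y_0$ by
$$\pi_j(s,v)=\Big(s/j^2,\ \sqrt{\rho-s^2/j^4}\;v\Big).$$
Equation (12) gives $j^5\Psi_0\circ\pi_j=O(1/j)$, and (14) gives $H_j\circ\pi_j\to G$, both uniformly on $K$. Thus $j^5\Psi_j\circ\pi_j\to G$ uniformly.

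By (13), these functions are sums of squares from the spaces $V'\circ\pi_j$ for all large $j$. The spaces have bounded dimension and do not depend on $G$. Lemma 5 now gives one finite-dimensional space whose sums of squares include $G|_K$ for every $G\in\mathcal G$. This contradicts Lemma 6. ∎

**Remark 2.** Theorem 9 also excludes an exact test for (8) that is jointly affine in $A$ and individual gains, since one may set those gains equal. It shows that no fixed-degree certificate writing $\Phi_A$ as a weighted sum of squares on $\Omega$ is exact for all $A$. It does not exclude tests that depend nonlinearly on $A$ or multiply $A$ by decision variables.

## V. Overlapping Obstacles with a Common Shape

It remains to show that Theorem 3 needs disjointness. A symmetric matrix $Q$ is *copositive* if $q^\top Qq\ge0$ for all $q\ge0$. Testing copositivity is coNP-complete [17], and the cone of $5\times5$ copositive matrices is not a spectrahedral shadow [9].

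Let $x=(y_0,y,t)\in\mathbb R\times\mathbb R^k\times\mathbb R$. Consider the $k+1$ balls defined by
$$h_0=y_0^2+|y|^2+(t-1)^2-1,\qquad h_i=h_0+2y_i,\quad i=1,\dots,k.$$
For symmetric $Q$, let $A(Q)$ be the drift matrix of
$$\dot y_0=2y_0-2t-\mathbf 1^\top y,\qquad \dot y=y+y_0\mathbf 1+Qy,\qquad \dot t=u.$$

**Proposition 10 (Overlapping balls).** *For these balls, any $\alpha>0$, and $\|Q\|\le1/(12k)$, we have $A(Q)\in\mathcal A_\alpha$ if and only if $Q$ is copositive. Consequently, no exact LMI test exists for $k=5$, and deciding feasibility is coNP-hard when $k$ varies.*

*Proof.* All constraints have input coefficient $2(t-1)$. Feasibility therefore means that $\beta_i=2M_i+\alpha h_i\ge0$ on $\mathcal C\cap\{t=1\}$ for $i=0,\dots,k$, where
$$M_0=h_0+(1-y_0)^2+y^\top Qy,\qquad M_i=M_0+y_i+y_0+(Qy)_i\quad(i\ge1).$$

Suppose $A(Q)$ is feasible. For a unit vector $q\ge0$ and small $s>0$, the state $(\sqrt{1-s^2},sq,1)$ is safe and has $h_0=0$. There, $M_0=s^2q^\top Qq+O(s^4)$. Hence $Q$ is copositive.

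Conversely, let $Q$ be copositive and take a safe state with $t=1$. Since $y_i\ge-h_0/2$, the negative part $y^-$ of $y$ satisfies $|y^-|\le\sqrt k\,h_0/2$. If $h_0\le1$, then $|y|\le\sqrt2$, and copositivity gives
$$y^\top Qy\ge-3\|Q\|\,|y|\,|y^-|\ge-h_0/4.$$
If $h_0\ge1$, the bound $y^\top Qy\ge-h_0/4$ follows from $|y|^2\le2h_0$. Thus $M_0\ge\frac34h_0+(1-y_0)^2\ge0$. Using $|y|\le1+h_0$, we also get
$$M_i\ge\tfrac14h_0+(1-y_0)^2+y_0-\tfrac1{12}(1+h_0)>0.$$
This proves the equivalence.

Any rational $Q$ can be rescaled in polynomial time to meet the norm bound, which gives coNP-hardness. For $k=5$, an exact test together with $-I/60\preceq Q\preceq I/60$ would represent the copositive matrices of norm at most $1/60$. Homogenizing these LMIs would represent the whole copositive cone, contradicting [9]. ∎

**Remark 3.** For fixed $p$ and rational data, feasibility is decidable in polynomial time for arbitrary ellipsoids. By Lemma 1, infeasibility is equivalent to the solvability of
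$$\sum_i\lambda_i=1,\qquad \sum_{i,j}\lambda_i\lambda_j\ell_i^\top\ell_j=0,\qquad h_i=s_i^2\ \ (1\le i\le p),\qquad s_0^2\sum_i\lambda_i\beta_i=-1,$$
where $\lambda_i=\mu_i^2$. The sum of the squared residuals is a polynomial of degree at most six in $O(p^2)$ quadratic functions of $(x,\mu,s)$. For a fixed degree and a fixed number of quadratics, the existence of a real zero is decidable in polynomial time [18, Thm. 1.2, Cor. 1.6]. Theorem 9 therefore concerns a convex set with a polynomial-time membership test.

## VI. Conclusion

With unrestricted inputs and a common linear gain, the single-obstacle LMI of [1] extends exactly to any number of disjoint ellipsoids with a common shape. Without a common shape, two disjoint obstacles and one input can already rule out every exact test that is jointly affine in the drift matrix and auxiliary variables. Without disjointness, six balls can do the same. We do not claim that the dimensions of these examples, or the number six, are minimal.

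## References

[1] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[2] X. Tan and D. V. Dimarogonas, "Compatibility checking of multiple control barrier functions for input constrained systems," in *IEEE Conf. Decis. Control*, 2022.

[3] A. Clark, "A semi-algebraic framework for verification and synthesis of control barrier functions," arXiv:2209.00081, 2022.

[4] A. Isaly, M. Ghanbarpour, R. G. Sanfelice, and W. E. Dixon, "On the feasibility and continuity of feedback controllers defined by multiple control barrier functions," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[5] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

[6] "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

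[7] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018.

[8] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension 3×2," arXiv:1905.02575, 2019.

[9] M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312, 2022.

[10] S. Burer and K. M. Anstreicher, "Second-order-cone constraints for extended trust-region subproblems," *SIAM J. Optim.*, vol. 23, 2013.

[11] S. Burer and B. Yang, "The trust region subproblem with non-intersecting linear constraints," *Math. Program.*, vol. 149, 2015.

[12] B. Yang, K. Anstreicher, and S. Burer, "Quadratic programs with hollows," *Math. Program.*, vol. 170, 2018.

[13] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[14] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, "Positive semidefinite rank," *Math. Program.*, vol. 153, 2015.

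[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[16] M.-D. Choi and T.-Y. Lam, "Extremal positive semidefinite forms," *Math. Ann.*, vol. 231, 1977.

[17] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Math. Program.*, vol. 39, 1987.

[18] D. Grigoriev and D. V. Pasechnik, "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets," *Comput. Complexity*, vol. 14, 2005.
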